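\documentclass[a4paper]{amsart}
\usepackage{a4,amsmath,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ut}{\underline{t}}
\newcommand{\ot}{\overline{t}}

\title[Mean field games with few controls in polynomial time]{Polynomial-time approximation of monotone deterministic mean field games with few controls}
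\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cost of solving deterministic mean field games with control-affine dynamics, $d$ states and $r$ controls. The data have Lipschitz derivatives, the running cost is strongly convex in the control, and the couplings are non-local, regular in the measure, and monotone in the sense of Lasry and Lions. We assume neither convexity in the state nor a short horizon. If the initial distribution has a bounded density with compact support, we show that a randomized scheme without space grid approximates the equilibrium with mean error $\eps$ after an expected number $O(\eps^{-3}\log^2(2/\eps))$ of evaluations of the data, in every dimension. When the horizon and the bounds on the data are fixed, and the density is at most a fixed multiple of the uniform one on the unit ball or cube, the implicit constant is $(2d)^{O(r)}$. For an arbitrary compactly supported initial distribution, mean exploitability $\eps$ is reached with $(2d/\eps)^{O(r)}$ evaluations. Thus the cost is polynomial in the number of states when the number of controls is fixed. Finally, we prove that, for any randomized algorithm that accesses the data by evaluations, both exponents must grow linearly with $r$.
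\end{abstract}

\maketitle

{\small
\noindent{\bf AMS-Subject Classification:} 91A16, 49N80, 65Y20, 90C26, 91A26.\\[0.5ex]
\noindent{\bf Keywords:} Deterministic mean field games, control-affine dynamics, Lagrangian equilibrium, curse of dimensionality, branch and bound, fictitious play.}

\section{Introduction}

Mean Field Games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe non-cooperative games played by a continuum of identical agents. Suppose that the state $y\in\RR^d$ of an agent is driven by a control $\alpha\in\RR^r$, with $r\le d$, through
\begin{equation}\label{dyn}
\dot y(t)=A(t,y(t))+B(t,y(t))\alpha(t).
\end{equation}
An equilibrium then formally solves
\begin{equation}\label{pde}
\begin{aligned}
-\partial_tv+H(t,x,\nabla_xv)&=f(t,x,m(t)), & v(T,x)&=g(x,m(T)),\\
\partial_tm-\operatorname{div}\big(\partial_pH(t,x,\nabla_xv)m\big)&=0, & m(0)&=m_0,
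\end{aligned}
\end{equation}
where $H(t,x,p)=\sup_a\{-\langle p,A(t,x)+B(t,x)a\rangle-\ell_0(t,a,x)\}$. Control on the acceleration \cite{AMMT} is the basic example with $r<d$. The problem of an agent is in general not convex, and $v$ is not differentiable. It is therefore convenient to use \emph{Lagrangian equilibria} \cite{CC,CH}, which are measures carried by optimal trajectories.

Convergent discretizations of \eqref{pde} include semi-Lagrangian schemes \cite{CCo,CCS,CS}, Lagrange-Galerkin schemes \cite{CSZ}, and approximations by finite games \cite{HS}. Our starting point is the article of Gianatti and Silva \cite{GS}, extended in \cite{GSZ}. It constructs finite games adapted to \eqref{dyn} and proves by compactness that their equilibria accumulate at Lagrangian equilibria. For monotone couplings, these finite games are solved by fictitious play. One aim of \cite{GS} is to use the structure of \eqref{dyn} to save computations, and its scheme interpolates in only $d-r$ variables. The grid, however, remains $d$-dimensional. If $m_0$ has a density, it has more than $(\Delta t)^{-d-1}$ nodes for small time steps $\Delta t$.

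Several methods dispense with a grid. Neural networks \cite{ROLNF} and random features \cite{ALFN} have been used in high dimension, without a guarantee that the computed trajectories are globally optimal. M\'esz\'aros and Osborne \cite{MO} prove error estimates for a particle scheme under displacement monotonicity, which makes the problem of an agent convex. Their spatial error is that of a quantization of $m_0$. Liu and Pfeiffer \cite{LP} treat convex potential games in Lagrangian form by a stochastic Frank-Wolfe method, given a routine that computes best responses. For a single Hamilton-Jacobi equation, the methods of \cite{AGL,DO,KW,McE} reduce the dependence on the dimension under convexity, regularity of the solution, or other structural conditions. To our knowledge, no algorithm has been shown to solve Lasry-Lions monotone games with non-convex agents at a cost whose exponents are independent of $d$.

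In this work we give such an algorithm. Our assumptions, stated in Section~\ref{sec:ass}, are those under which \cite{GS} computes equilibria, reinforced by $C^{1,1}$ bounds, strong convexity in the control, and a second order condition on the measure dependence, which holds for convolution couplings. All bounds are expressed by one constant $L$. There are an integer $q$ and a constant $C$, depending only on $L$ and on the horizon $T$, with the following properties.
\begin{enumerate}[(a)]
\item If $m_0$ has a bounded density with compact support, the equilibrium is approximated with mean error $\eps$ after $O(\eps^{-3}\log^2(2/\eps))$ evaluations of the data on average (Theorem~\ref{main}). If the density is at most a fixed multiple of the uniform one on the unit ball or cube, the implicit constant is of order $(Cd)^{qr/2+6}$.
\item For every compactly supported $m_0$, for instance when the agents start at rest, mean exploitability $\eps$ is reached after $(Cd/\eps)^{qr/2+7}$ evaluations on average (Corollary~\ref{cor:any}).
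\end{enumerate}
Conversely, for every integer $\bar q$ there is an $L$ for which no algorithm has an exponent smaller than $\bar qr/2$, either on $d$ in the class of densities that we consider or on $1/\eps$ for general $m_0$ (Theorem~\ref{lower}). In this sense, the curse of dimensionality for these games is due to the number of controls, and not to the number of states.

The proof has three steps. First, the cost of an agent is strongly convex along rapidly oscillating controls. This leaves a non-convex problem in dimension $qr$, as in the reduction of Amann and Zehnder \cite{AZ}; see \cite{Vav} for an algorithmic use of few non-convex directions. Second, we solve the reduced problem by branch and bound. The cost of this method is governed by the number of well separated near-minimizers \cite{DK,Mun}, which can be very large for a particular initial state. Our key estimate, Proposition~\ref{count}, shows that its \emph{average over the population} is bounded uniformly in the accuracy and polynomially in $d$. It rests on Minty's change of variables (see \cite{AA}) and on the fact that an optimal control is determined by its initial costate. Third, we use a fictitious play in which a single new agent is sampled at each iteration. As in \cite{HoS,Per}, the Lyapunov function is an exploitability.

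The results are of a theoretical nature. Our value of $q$ grows quickly with $L$ and $T$, and we report no numerical experiments.

The paper has the following plan. Section~\ref{sec:prel} contains the assumptions and the notion of equilibrium. Section~\ref{sec:oc} deals with the problem of one agent, and Section~\ref{sec:mfg} with the scheme for the game. The main result is stated and proved in Section~\ref{sec:main}, and the lower bounds in Section~\ref{sec:lower}. The estimates on the state and adjoint equations are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for Euclidean norms and for the induced operator norms. We set $\Gamma=C([0,T];\RR^d)$ and $\A=L^2([0,T];\RR^r)$. The norm of $\A$ is $\|\cdot\|$, and $\BB_s$ is its closed ball of center $0$ and radius $s$. The set of probability measures on $\RR^d$ with finite first moment is $\mathcal P_1(\RR^d)$. We denote by $d_1$ the Monge-Kantorovich distance, on $\RR^d$ or on $\Gamma$, and by $\dist\le d_1$ the one associated with the cost $\min\{|x-y|,1\}$. Push-forwards are denoted by $\sharp$.

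\subsection{Standing assumptions and equilibria}\label{sec:ass}

Fix $L\ge1$. Let $\mathcal C_L$ be the class of maps $\varphi$ from $[0,T]\times\RR^d$ to a Euclidean space that are differentiable in $x$, satisfy $|\varphi|\le L$, and are such that $\varphi$ and $D_x\varphi$ are $L$-Lipschitz in $(t,x)$.

\begin{itemize}
\item[\bf(H1)] The function $\ell_0(t,a,x)$ is continuous, and differentiable in $(a,x)$. The maps $\nabla_a\ell_0$ and $\nabla_x\ell_0$ are $L$-Lipschitz in $(t,a,x)$. The quantities $|\ell_0(t,0,x)|$, $|\nabla_a\ell_0(t,0,x)|$, and $|\nabla_x\ell_0(t,a,x)|$ are bounded by $L$, and
\[
\langle\nabla_a\ell_0(t,a,x)-\nabla_a\ell_0(t,a',x),a-a'\rangle\ge|a-a'|^2/L.
\]
\item[\bf(H2)] We have $A\in\mathcal C_L$, and $B(\cdot,\cdot)a\in\mathcal C_L$ for every unit vector $a\in\RR^r$. Some fixed set of $r$ rows of $B(t,x)$ is linearly independent for all $(t,x)$.
\item[\bf(H3)] For every $\mu\in\mathcal P_1(\RR^d)$, the functions $f(\cdot,\cdot,\mu)$ and $g(\cdot,\mu)$ belong to $\mathcal C_L$. Moreover, if $\Phi$ stands for $g$ or for any $f(t,\cdot,\cdot)$, then, for all $x$, $\mu$, $\mu'$, and $\theta\in[0,1]$,
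\begin{enumerate}[(i)]
\item $|\Phi(x,\mu)-\Phi(x,\mu')|+|\nabla_x\Phi(x,\mu)-\nabla_x\Phi(x,\mu')|\le L\,\dist(\mu,\mu')$,
\item $\big|\int\Phi(x,(1-\theta)\mu+\theta\delta_z)\,\dd\mu'(z)-\Phi(x,(1-\theta)\mu+\theta\mu')\big|\le L\theta^2$,
\item $\int(\Phi(z,\mu)-\Phi(z,\mu'))\,\dd(\mu-\mu')(z)\ge0$.
\end{enumerate}
\item[\bf(H4)] The probability measure $m_0$ has compact support.
\item[\bf(H5)] The measure $m_0$ has a density $\rho$. There are $\tau\in(0,1/d]$, $\Lambda\ge1$, and a Borel function $\bar\rho$ with $\int\bar\rho\le\Lambda$ such that $\rho(x)\le\bar\rho(z)$ whenever $|x-z|\le\tau$.
\end{itemize}
Under {\bf(H5)}, we set
\[
\kappa=\Lambda d/\tau.
\]
The letter $C$ denotes constants that \emph{depend only on $L$ and $T$}. In particular, they do not depend on $d$, $r$, or $m_0$.

\begin{remark}\label{rem:ass}
(i) Every bounded density with compact support satisfies {\bf(H5)} for some $\Lambda$. If $\rho$ is at most $M$ times the uniform density on the unit ball or on $[0,1]^d$, one can take $\tau=1/d$ and $\Lambda=8M$, because $(1+2/d)^d\le8$.

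(ii) The left-hand side of {\bf(H3)}(ii) vanishes if $\Phi(x,\mu)=\int k(x,z)\,\dd\mu(z)$. The kernel need not be symmetric, so the game need not be potential. The Gaussian kernel $\exp(-|x-z|^2)$ satisfies {\bf(H3)} with $L$ independent of $d$.

(iii) A drift $A$ with linear growth can be truncated without changing the game, since the optimal trajectories issued from the support of $m_0$ stay in a ball. The radius of this ball depends only on $L$ and $T$ if $|A(t,0)|\le L$ and $m_0$ is supported in $\{|x|\le L\}$. This covers control on the acceleration.
\end{remark}

Let $y^0_{x,\alpha}$ be the solution to \eqref{dyn} starting at $x$. Whatever the distribution of the population, the cost of a control $\alpha$ is at least $\|\alpha\|^2/(2L)-L\sqrt T\|\alpha\|-(2T+1)L$, and the cost of the null control is at most $(2T+1)L$. We fix $R=R(L,T)\ge1$ such that the first bound exceeds the second when $\|\alpha\|>R$. All minimizations over $\A$ can then be restricted to $\BB_R$.

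A population is described by the joint law of the initial states and the controls. Let $\M$ be the set of Borel probability measures on $\RR^d\times\BB_{3R}$ whose first marginal has compact support. For $\nu\in\M$, let $m^0_\nu(t)$ be the law of $y^0_{x,\alpha}(t)$ under $\nu$. Writing $y=y^0_{x,\alpha}$, we set
\[
J^0[\nu](x,\alpha)=\int_0^T\big[\ell_0(t,\alpha(t),y(t))+f(t,y(t),m^0_\nu(t))\big]\dd t+g(y(T),m^0_\nu(T))
\]
and $v^0[\nu](x)=\inf_\alpha J^0[\nu](x,\alpha)$. The \emph{exploitability} of $\nu$ is the mean gain that an agent can obtain by deviating,
\[
\Ex(\nu)=\int\big(J^0[\nu](x,\alpha)-v^0[\nu](x)\big)\dd\nu(x,\alpha).
\]

\begin{problem}\label{pb}
Find $\nu^*\in\M$ with first marginal $m_0$ such that $\Ex(\nu^*)=0$.
\end{problem}

The law $\xi^*$ of $y^0_{x,\alpha}$ under such a $\nu^*$ is a Lagrangian equilibrium in the sense of \cite{GS}. Conversely, the rank condition in {\bf(H2)} recovers the control from the trajectory, so every Lagrangian equilibrium arises in this way.

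\begin{theorem}\label{exist}
Under {\bf(H1)}--{\bf(H5)}, Problem~\ref{pb} has exactly one solution. It has the form $\nu^*=(\mathrm{id},a^*)\sharp m_0$ for a Borel map $a^*\colon\RR^d\to\BB_R$.
\end{theorem}

Existence is \cite[Theorem~2.1]{GS}. That result requires continuous data that are Lipschitz in the state, a running cost that is convex and $C^1$ in the control with two-sided growth of some order $p>1$, a terminal cost bounded from below, a bounded $B$ satisfying the rank condition, and {\bf(H4)}. All of this holds here with $p=2$. The remaining assertions follow from the Lasry-Lions argument, which we give in Section~\ref{sec:mfg}.

\section{Global solution of the optimal control problem of an agent}\label{sec:oc}

\subsection{Discretization in time}

Let $N_t\in\NN$, $h=T/N_t$, and $t_k=kh$. For $t\in[t_k,t_{k+1})$, set $\ut=t_k$ and $\ot=t_{k+1}$. We also allow $h=0$, with $\ut=\ot=t$. Given $(x,\alpha)\in\RR^d\times\A$, let $y=y^h_{x,\alpha}$ solve
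\[
\dot y(t)=A(\ut,y(\ut))+B(\ut,y(\ut))\alpha(t),\qquad y(0)=x.
\]
For $\nu\in\M$, let $m^h_\nu(t)$ be the law of $y^h_{x,\alpha}(t)$ under $\nu$, and define
\[
J^h[\nu](x,\alpha)=\int_0^T\big[\ell_0(\ut,\alpha(t),y(\ut))+f(\ut,y(\ut),m^h_\nu(\ut))\big]\dd t+g(y(T),m^h_\nu(T)).
\]
We set $v^h[\nu](x)=\inf_\alpha J^h[\nu](x,\alpha)$, and we call $e^h[\nu]=J^h[\nu]-v^h[\nu]\ge0$ the \emph{regret}. By {\bf(H3)}(iii),
\begin{equation}\label{mono}
\int\big(J^h[\nu]-J^h[\nu']\big)\dd(\nu-\nu')\ge0\quad\text{for all }\nu,\nu'\in\M.
\end{equation}

Let $h>0$. A \emph{step control} is a control that is constant on each $[t_k,t_{k+1})$. For such controls, the above is the explicit Euler scheme. The gradient $\nabla_\alpha J^h[\nu]$ is then a step control too. By \eqref{adjoint} and \eqref{grad} below, it is computed together with $J^h[\nu]$ from $O(N_t)$ evaluations of the data and of their first derivatives.

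For $q\in\NN$, let $U\subset\A$ be the space of controls that are constant on each interval $[iT/q,(i+1)T/q)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{basic}
Assume {\bf(H1)}--{\bf(H3)}. There exist $q\in\NN$ and $C_1\ge1$, depending only on $L$ and $T$, with the following properties. Let $h=0$, or let $N_t$ be a multiple of $q$. Let $\nu,\nu'\in\M$, $J=J^h[\nu]$, $x,x'\in\RR^d$, and $\alpha,\alpha'\in\BB_{4R}$.
\begin{enumerate}[\rm(i)]
\item The function $J$ is of class $C^1$. On $\RR^d\times\BB_{4R}$, the maps $\nabla_xJ$ and $\nabla_\alpha J$ are bounded by $C_1$. These two maps and $(x,\alpha)\mapsto y^h_{x,\alpha}\in\Gamma$ are $C_1$-Lipschitz there.
\item We have
\[
\|\alpha-\alpha'\|\le C\big(|x-x'|+|\nabla_xJ(x,\alpha)-\nabla_xJ(x',\alpha')|+\|\nabla_\alpha J(x,\alpha)-\nabla_\alpha J(x',\alpha')\|\big).
\]
\item If $\alpha-\alpha'\in U^\perp$, then $\langle\nabla_\alpha J(x,\alpha)-\nabla_\alpha J(x,\alpha'),\alpha-\alpha'\rangle\ge\|\alpha-\alpha'\|^2/(2L)$.
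\item At every point of $\RR^d\times\BB_{4R}$,
\begin{gather*}
\|y^h_{x,\alpha}-y^0_{x,\alpha}\|_\infty+\|\nabla_\alpha J^h[\nu]-\nabla_\alpha J^0[\nu]\|\le Ch,\\
|J^h[\nu]-J^h[\nu']|+\|\nabla_\alpha J^h[\nu]-\nabla_\alpha J^h[\nu']\|\le C\sup_t\dist(m^h_\nu(t),m^h_{\nu'}(t)).
\end{gather*}
\end{enumerate}
\end{lemma}

From now on $q$ is fixed, every time step is as in the lemma, and
\[
K=\dim U=qr.
\]

\subsection{Nearly optimal controls}

In the rest of this section we assume {\bf(H1)}--{\bf(H5)}, although monotonicity is not used. We fix $h$ and $\nu$, and we write $J$, $v$, and $e$ for $J^h[\nu]$, $v^h[\nu]$, and $e^h[\nu]$.

Let $\alpha,\alpha'\in\BB_{3R}$, $p=\nabla_xJ(x,\alpha)$, and $p'=\nabla_xJ(x',\alpha')$. By Lemma~\ref{basic}(i), $v$ is $C_1$-Lipschitz. Using the control $\alpha$ from the initial state $x+z$, we also get
\begin{equation}\label{super}
v(x+z)\le v(x)+e(x,\alpha)+\langle p,z\rangle+\tfrac{C_1}2|z|^2\quad\text{for all }z\in\RR^d.
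\end{equation}
The control $\alpha-\nabla_\alpha J(x,\alpha)/C_1$ lies in $\BB_{4R}$, and it lowers the cost by at least $\|\nabla_\alpha J(x,\alpha)\|^2/(2C_1)$. Hence $\|\nabla_\alpha J(x,\alpha)\|^2\le2C_1e(x,\alpha)$, and Lemma~\ref{basic}(ii) gives
\begin{equation}\label{twist}
\|\alpha-\alpha'\|\le C\Big(|x-x'|+|p-p'|+\sqrt{e(x,\alpha)+e(x',\alpha')}\Big).
\end{equation}

We first show that the regret grows quadratically on average. Related estimates are known for optimal transport maps \cite{CDM,Gig}. Here we need to track the dependence on the dimension.

\begin{proposition}\label{growth}
Let $\Theta$ be a probability measure on $\RR^d\times\BB_{3R}\times\BB_{3R}$ with first marginal $m_0$. Then
\[
\Big(\int\|\alpha-\alpha'\|\,\dd\Theta\Big)^2\le C\kappa\int\big(e(x,\alpha)+e(x,\alpha')\big)\dd\Theta(x,\alpha,\alpha').
\]
\end{proposition}

\begin{proof}
Let $E$ be the integral on the right, and take $x'=x$ in the notation above. We add \eqref{super} for $(\alpha,z)$ and for $(\alpha',-z)$, and then exchange $\alpha$ and $\alpha'$. This gives
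\[
|\langle p-p',z\rangle|\le e(x,\alpha)+e(x,\alpha')+\big[C_1|z|^2+2v(x)-v(x+z)-v(x-z)\big].
\]
The bracket is nonnegative, as one sees by letting $\alpha=\alpha'$ run through a minimizing sequence. Let $v_s$ be the convolution of $v$ with the centered Gaussian law of covariance $sI$. Averaging over $z$ with this law, we obtain
\[
\sqrt{2s/\pi}\,|p-p'|\le e(x,\alpha)+e(x,\alpha')+D_s(x),\qquad D_s:=C_1sd+2(v-v_s)\ge0.
\]

Let $\chi$ be the uniform probability density on $\{|z|\le\tau\}$, and set $\tilde\rho=\bar\rho*\chi$. Then $\tilde\rho\ge\rho$ and $\int\tilde\rho\le\Lambda$. The total variation of $\nabla\chi$ is $d/\tau$, so $\tilde\rho\in W^{1,1}$ and $\int|\nabla\tilde\rho|\le\kappa$. By the heat equation,
\[
2\int(v-v_s)\tilde\rho\,\dd x=\int_0^s\!\!\int\langle\nabla v_{s'},\nabla\tilde\rho\rangle\,\dd x\,\dd s'\le C_1\kappa s.
\]
Therefore $\int D_s\,\dd m_0\le\int D_s\tilde\rho\,\dd x\le2C_1\kappa s$, and
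\[
\int|p-p'|\,\dd\Theta\le C\inf_{s>0}\big(E/\sqrt s+\kappa\sqrt s\big)\le C\sqrt{\kappa E}.
\]
We conclude by \eqref{twist}, Jensen's inequality, and $\kappa\ge1$.
\end{proof}

\begin{corollary}\label{perturb}
Let $J'=J^{h'}[\nu']$ be another such cost, with regret $e'$. Suppose that $\|\nabla_\alpha J-\nabla_\alpha J'\|\le\vartheta$ on $\RR^d\times\BB_{3R}$. If a Borel map $a\colon\RR^d\to\BB_{3R}$ satisfies $\int e(x,a(x))\,\dd m_0\le\eta$, then
\[
\int e'(x,a(x))\,\dd m_0\le2\eta+C\kappa\vartheta^2.
\]
\end{corollary}

\begin{proof}
Let $b\colon\RR^d\to\BB_R$ be Borel and set $E=\int e(x,b(x))\,\dd m_0$. The function $J'-J$ is $\vartheta$-Lipschitz in the control. By Proposition~\ref{growth} and Young's inequality,
\[
\int\big(J'(x,a(x))-J'(x,b(x))\big)\dd m_0\le\eta-E+\vartheta\sqrt{C\kappa(\eta+E)}\le2\eta+C\kappa\vartheta^2.
\]
By taking the values of $b$ in a countable dense subset of $\BB_R$, we can make $e'(x,b(x))$ uniformly as small as we wish.
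\end{proof}

We now reduce the problem to $U$, which we identify isometrically with $\RR^K$. Set $W=U^\perp\cap\BB_R$. For $u\in U\cap\BB_{2R}$, Lemma~\ref{basic}(iii) shows that $w\mapsto J(x,u+w)$ has a unique minimizer $w_u(x)$ on $W$. We set
\[
\alpha_u(x)=u+w_u(x)\in\BB_{3R}.
\]
Adding the variational inequalities for $w_u(x)$ and $w_u(x')$, and using Lemma~\ref{basic}(i) and (iii), we find
\begin{equation}\label{lipw}
\|\alpha_u(x)-\alpha_u(x')\|\le2LC_1|x-x'|.
\end{equation}
The Lipschitz function $u\mapsto J(x,\alpha_u(x))$ attains its minimum on $U\cap\BB_R$, and this minimum is $v(x)$. In particular, optimal controls exist.

Set $R_j=2^{-j}R$. Tile $U$ by a lattice of closed cubes of diameter $R$, and let $\mathcal Q_0$ consist of those that meet $\BB_R$. Let $\mathcal Q_{j+1}$ be obtained by splitting each cube of $\mathcal Q_j$ into $2^K$ equal cubes, its \emph{children}. The cubes of $\mathcal Q_j$ lie in $\BB_{2R}$, and they have diameter $R_j$ and side $R_j/\sqrt K$. We identify each cube with its center. The unit ball of $\RR^K$ has volume at most $(5/\sqrt K)^K$. Comparing volumes, we see that, for $M\ge1$,
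\begin{equation}\label{pack}
\text{a ball of radius $MR_j$ contains at most $(10M)^K$ centers of $\mathcal Q_j$.}
\end{equation}

Although $\mathcal Q_j$ has at least $2^{jK}$ elements, the mean number of nearly optimal ones is bounded independently of $j$.

\begin{proposition}\label{count}
For $j\ge0$ and $u\in\mathcal Q_j$, set $Z_u=\{x\in\RR^d\,|\,e(x,\alpha_u(x))\le2(C_1+1)R_j^2\}$. Then
\[
\sum_{u\in\mathcal Q_j}m_0(Z_u)\le\Lambda\,(C/\tau)^{K/2}.
\]
\end{proposition}

\begin{proof}
Set $p_u(x)=\nabla_xJ(x,\alpha_u(x))$. By \eqref{lipw}, there is $C_2=C_2(L,T)\ge C_1$ such that $p_u$ is bounded by $C_2$ and $C_2$-Lipschitz. Define
\[
s=\tau/(2C_2),\qquad F_u(x)=x-s\,p_u(x).
\]
Then $|F_u(x)-x|\le\tau$ and $|F_u(x)-F_u(x')|\ge(1-\tau/2)|x-x'|$. Thus $F_u$ is Lipschitz and injective. Since $\tau\le1/d$, we have $|\det DF_u|\ge(1-\tau/2)^d\ge1/2$ almost everywhere. By {\bf(H5)} and the area formula,
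\begin{equation}\label{area}
m_0(Z_u)\le\int_{Z_u}\bar\rho(F_u(x))\,\dd x\le2\int_{F_u(Z_u)}\bar\rho(z)\,\dd z.
\end{equation}

It remains to bound the overlap of the sets $F_u(Z_u)$. Suppose that $F_u(x)=F_{u'}(x')$, with $x\in Z_u$ and $x'\in Z_{u'}$. Set $p=p_u(x)$ and $p'=p_{u'}(x')$, so that $x-x'=s(p-p')$. We apply \eqref{super} at $(x,\alpha_u(x))$ with $z=x'-x$, and at $(x',\alpha_{u'}(x'))$ with $z=x-x'$. Adding the two inequalities yields
\[
s|p-p'|^2=\langle p-p',x-x'\rangle\le4(C_1+1)R_j^2+C_1s^2|p-p'|^2.
\]
Since $C_1s\le1/2$, it follows that $|x-x'|\le|p-p'|\le CR_j/\sqrt\tau$. Now $u-u'$ is the orthogonal projection of $\alpha_u(x)-\alpha_{u'}(x')$ onto $U$, so \eqref{twist} gives
\[
\|u-u'\|\le CR_j/\sqrt\tau.
\]
By \eqref{pack}, no point belongs to more than $(C/\sqrt\tau)^K$ of the sets $F_u(Z_u)$. Summing \eqref{area} over $u$ completes the proof.
\end{proof}

\subsection{A branch and bound algorithm}

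Let $h>0$. By Lemma~\ref{basic}(i) and (iii), the map
\begin{equation}\label{pg}
w\mapsto\operatorname{proj}_W\Big(w-\frac{1}{2LC_1^2}\nabla_\alpha J(x,u+w)\Big)
\end{equation}
is a contraction of $W$ with ratio $(1-(2LC_1)^{-2})^{1/2}$, and its fixed point is $w_u(x)$. To project onto $W$, one subtracts $q$ averages and rescales if necessary, so step controls are preserved. Hence, for $u\in\mathcal Q_j$, iterating \eqref{pg} $C(1+j)$ times from $w=0$ produces a step control $\tilde\alpha_u(x)\in u+W$ such that
\begin{equation}\label{inexact}
J(x,\alpha_u(x))\le J(x,\tilde\alpha_u(x))\le J(x,\alpha_u(x))+R_j^2.
\end{equation}

\begin{algo}\label{alg1}
The input is $(J,x,\eta)$, with $\eta\in(0,1]$. Let $\bar\jmath$ be the least integer with $(C_1+1)R_{\bar\jmath}^2\le\eta$, and set $\mathcal L_0=\mathcal Q_0$. For $j=0,\dots,\bar\jmath$:
\begin{enumerate}[1.]
\item Compute $\tilde\alpha_u(x)$ for all $u\in\mathcal L_j$, and set $V_j=\min_{u\in\mathcal L_j}J(x,\tilde\alpha_u(x))$.
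\item If $j<\bar\jmath$, retain the cubes $u\in\mathcal L_j$ with $J(x,\tilde\alpha_u(x))\le V_j+(C_1+1)R_j^2$, and let $\mathcal L_{j+1}$ be the set of their children.
\end{enumerate}
Return the control that attains $V_{\bar\jmath}$, breaking ties by a fixed ordering of the cubes.
\end{algo}

\begin{theorem}\label{oc}
For every $x\in\RR^d$, Algorithm~\ref{alg1} returns a step control $a(x)\in\BB_{3R}$, Borel in $x$, such that $e(x,a(x))\le\eta$. The number of computations of $(J,\nabla_\alpha J)$ that it makes, averaged over $x$ with respect to $m_0$, is at most
\[
\Lambda\,(C/\tau)^{K/2}\log^2(2/\eta).
\]
\end{theorem}

\begin{proof}
Let $u^*+w^*\in\BB_R$ be an optimal control, with $u^*\in U$ and $w^*\in W$. The gradient $\nabla_\alpha J(x,\cdot)$ vanishes there. Suppose that a cube $u\in\mathcal L_j$ contains $u^*$, as is the case for $j=0$. By \eqref{inexact} and Lemma~\ref{basic}(i),
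\[
v(x)\le V_j\le J(x,\tilde\alpha_u(x))\le J(x,u+w^*)+R_j^2\le v(x)+(C_1+1)R_j^2.
\]
So, if $j<\bar\jmath$, this cube is retained, and one of its children contains $u^*$. By induction, $V_j\le v(x)+(C_1+1)R_j^2$ for all $j\le\bar\jmath$. This proves that $e(x,a(x))\le\eta$. The map $a$ is Borel because it results from finitely many continuous operations and comparisons.

By the same bound on $V_j$ and by \eqref{inexact}, a cube $u$ is retained only if $x\in Z_u$. By Proposition~\ref{count}, the mean cardinality of $\mathcal L_{j+1}$ is at most $2^K\Lambda(C/\tau)^{K/2}$. By \eqref{pack}, $\mathcal L_0$ has at most $20^K$ elements. There are at most $C\log(2/\eta)$ levels, and each cube requires at most $C\log(2/\eta)$ computations.
\end{proof}

\section{A particle scheme for the MFG problem}\label{sec:mfg}

We assume {\bf(H1)}--{\bf(H5)} throughout this section. We first complete the proof of the result stated in Section~\ref{sec:prel}.

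\begin{proof}[End of the proof of Theorem~\ref{exist}]
Let $\nu$ and $\nu'$ solve Problem~\ref{pb}. They have the same first marginal, so \eqref{mono} reads
\[
\int e^0[\nu]\,\dd\nu'+\int e^0[\nu']\,\dd\nu\le0.
\]
Thus $e^0[\nu]$ vanishes almost everywhere for both $\nu$ and $\nu'$. We apply Proposition~\ref{growth} to the coupling of $\nu$ and $\nu'$ under which the two controls are independent given $x$. It shows that these controls are almost surely equal. Their conditional laws are therefore one and the same Dirac mass.
\end{proof}

In the following version of fictitious play, agents arrive one at a time. Each of them responds to a weighted empirical distribution of its predecessors.

\begin{algo}\label{alg2}
The input consists of an integer $n\ge1$ and a multiple $N_t$ of $q$. Set $h=T/N_t$ and $\nu_0=\delta_{(0,0)}$. Once $\nu_i$ is known, let $a_i(x)$ denote the output of Algorithm~\ref{alg1} for $(J^h[\nu_i],x,n^{-2})$. For $i=0,\dots,n-1$:
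\begin{enumerate}[1.]
\item Draw $X_{i+1}$ with law $m_0$, independently of the past, and compute $a_i(X_{i+1})$.
\item Set $\theta_i=2/(i+2)$ and $\nu_{i+1}=(1-\theta_i)\nu_i+\theta_i\delta_{(X_{i+1},a_i(X_{i+1}))}$.
\end{enumerate}
Return $\nu_n$, together with the strategy $a_n$ that it defines.
\end{algo}

The weight of the $i$-th agent in $\nu_n$ is $c_i=2i/(n(n+1))$. The first marginal of $\nu_n$ equals $m_0$ only in expectation. For this reason we work with the following variant of the exploitability, which may be negative:
\[
\G(\nu)=\int J^h[\nu]\,\dd\nu-\int v^h[\nu]\,\dd m_0.
\]

\begin{proposition}\label{lyap}
We have $\EE\,\G(\nu_n)\le C\kappa/n$.
\end{proposition}

\begin{proof}
Fix $i<n$, and let $\EE_i$ be the conditional expectation given $X_1,\dots,X_i$. Write $\theta=\theta_i$, $J=J^h[\nu_i]$, and $J^+=J^h[\nu_{i+1}]$. The conditional law of $Y=(X_{i+1},a_i(X_{i+1}))$ is $\beta=(\mathrm{id},a_i)\sharp m_0$. Since $\dist(m^h_{\nu_i}(t),m^h_{\nu_{i+1}}(t))\le\theta$, Lemma~\ref{basic}(iv) gives
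\begin{equation}\label{small}
|J^+-J|+\|\nabla_\alpha J^+-\nabla_\alpha J\|\le C\theta\quad\text{on }\RR^d\times\BB_{3R}.
\end{equation}
We have $n^{-2}\le\theta^2$, so Theorem~\ref{oc} and Corollary~\ref{perturb} yield
\[
\int J^+\dd\beta-\int v^h[\nu_{i+1}]\,\dd m_0\le C\kappa\theta^2.
\]
It follows that
\begin{equation}\label{onestep}
\G(\nu_{i+1})\le(1-\theta)\int J^+\dd(\nu_i-\beta)+\theta\int J^+\dd(\delta_Y-\beta)+C\kappa\theta^2.
\end{equation}

Since $\EE_i\int J\,\dd(\delta_Y-\beta)=0$, estimate \eqref{small} shows that the second term has conditional expectation at most $C\theta^2$. For the first term, set $\bar\nu=(1-\theta)\nu_i+\theta\beta$. By {\bf(H3)}(ii), we have $|\EE_iJ^+-J^h[\bar\nu]|\le C\theta^2$ pointwise. Moreover, $\bar\nu-\nu_i=\theta(\beta-\nu_i)$, so \eqref{mono} gives
\[
\int J^h[\bar\nu]\,\dd(\nu_i-\beta)\le\int J\,\dd(\nu_i-\beta)\le\G(\nu_i).
\]
Inserting these bounds in \eqref{onestep}, we obtain $\EE_i\G(\nu_{i+1})\le(1-\theta)\G(\nu_i)+C\kappa\theta^2$. Consequently,
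\[
(i+1)(i+2)\,\EE\,\G(\nu_{i+1})\le i(i+1)\,\EE\,\G(\nu_i)+C\kappa.
\]
It suffices to sum over $i=0,\dots,n-1$.
\end{proof}

\section{Error and cost of the scheme}\label{sec:main}

We work with exact real arithmetic. An \emph{evaluation} is either a sample from $m_0$, or the computation at one point of one of $A$, $B$, $\ell_0$, $f$, $g$, with its first derivatives in the state and the control. In Algorithm~\ref{alg2}, the measures at which $f$ and $g$ are evaluated have at most $n$ atoms.

Let $\hat\nu_n=(\mathrm{id},a_n)\sharp m_0$ be the population in which every agent uses the computed strategy. Let $\hat\xi_n$ be the law of $y^0_{x,\alpha}$ under $\hat\nu_n$. Let $\xi_n$ be the law of $y^h_{x,\alpha}$ under $\nu_n$, which is carried by the $n$ computed polygonal trajectories. Our main result is the following.

\begin{theorem}\label{main}
Assume {\bf(H1)}--{\bf(H5)}, and recall that $\kappa=\Lambda d/\tau$ and that $q$ and $C$ depend only on $L$ and $T$. Algorithm~\ref{alg2} has the following properties.
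\begin{enumerate}[\rm(i)]
\item For every $1$-Lipschitz function $\Psi\colon\Gamma\to[-1,1]$,
\[
\EE\Big[\int\|a_n-a^*\|\,\dd m_0+d_1(\hat\xi_n,\xi^*)+\Ex(\hat\nu_n)+\Big|\int\Psi\,\dd(\xi_n-\xi^*)\Big|\Big]\le C\kappa\Big(\frac1{\sqrt n}+h\Big).
\]
\item The expected number of evaluations is at most $\Lambda(C/\tau)^{qr/2}\,nN_t\log^2(2n)$. Computing $a_n(X)$ for a new agent $X$ with law $m_0$ costs, on average, at most $1/n$ times this bound.
\end{enumerate}
In particular, given $\eps\in(0,1]$, the error in {\rm(i)} can be made at most $\eps$ with an expected number of evaluations bounded by
\begin{equation}\label{total}
\Lambda\Big(\frac C\tau\Big)^{qr/2}\Big(\frac\kappa\eps\Big)^3\log^2\frac{2\kappa}\eps.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:any}
Assume only {\bf(H1)}--{\bf(H4)}, and let $\eps\in(0,1]$. With an expected number of evaluations at most $(Cd/\eps)^{qr/2+7}$, one can compute a randomized strategy whose associated population $\hat\nu\in\M$ has first marginal $m_0$ and satisfies $\EE\,\Ex(\hat\nu)\le\eps$. The same bound holds for the cost of drawing a sample from $\hat\nu$.
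\end{corollary}

\begin{remark}
(i) For the densities of Remark~\ref{rem:ass}(i) we have $\tau=1/d$, and \eqref{total} is at most
\[
\Lambda^4(Cd)^{qr/2+6}\,\eps^{-3}\log^2(2\Lambda d/\eps).
\]

(ii) Apart from the evaluations themselves, the algorithm performs on average $O(d^2r)$ arithmetic operations per evaluation, after listing $\mathcal Q_0$ once at cost $C^K$. For a coupling given by a general kernel, one evaluation is a sum of at most $n$ terms. If each term is counted, \eqref{total} is multiplied by $C(\kappa/\eps)^2$. The exponent of $1/\eps$ is then $5$, still in every dimension.
\end{remark}

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{cor:any}}

We begin with a continuity property of the exploitability.

\begin{lemma}\label{lipE}
Let $(X,\alpha)$ and $(X',\alpha')$ be random variables with laws $\nu,\nu'\in\M$. Then
\[
|\Ex(\nu)-\Ex(\nu')|\le C\,\EE\big[|X-X'|+\|\alpha-\alpha'\|\big].
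\]
\end{lemma}

\begin{proof}
Let $D$ be the expectation on the right. By Lemma~\ref{basic}(i), we have $\dist(m^0_\nu(t),m^0_{\nu'}(t))\le CD$ for all $t$. By Lemma~\ref{basic}(iv), it follows that $|e^0[\nu]-e^0[\nu']|\le CD$ on $\RR^d\times\BB_{3R}$. Since $e^0[\nu]$ is $C$-Lipschitz on this set, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) We first show that $\nu^*$ is nearly an equilibrium of the discrete time game. We apply Corollary~\ref{perturb} with $J=J^0[\nu^*]$, $J'=J^h[\nu^*]$, $a=a^*$, and $\eta=0$. By Lemma~\ref{basic}(iv), this gives
\begin{equation}\label{consist}
\int e^h[\nu^*]\,\dd\nu^*\le C\kappa h^2.
\end{equation}
Next, since $\nu^*$ has first marginal $m_0$, inequality \eqref{mono} yields
\[
\G(\nu_n)=\int J^h[\nu_n]\,\dd(\nu_n-\nu^*)+\int e^h[\nu_n]\,\dd\nu^*\ge\int J^h[\nu^*]\,\dd(\nu_n-\nu^*)+\int e^h[\nu_n]\,\dd\nu^*.
\]
The function $J^h[\nu^*]$ is deterministic, and the mean measure $\EE\nu_n$ has first marginal $m_0$. Hence
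\[
\EE\int J^h[\nu^*]\,\dd(\nu_n-\nu^*)=\EE\int e^h[\nu^*]\,\dd\nu_n-\int e^h[\nu^*]\,\dd\nu^*.
\]
Combining these relations with \eqref{consist} and Proposition~\ref{lyap}, we obtain
\begin{equation}\label{two}
\EE\int e^h[\nu_n]\,\dd\nu^*+\EE\int e^h[\nu^*]\,\dd\nu_n\le C\kappa\big(n^{-1}+h^2\big).
\end{equation}
Both terms on the left are nonnegative.

We apply Proposition~\ref{growth} to the cost $J^h[\nu_n]$ and the measure $(\mathrm{id},a_n,a^*)\sharp m_0$. The regret of $a_n$ for this cost is at most $n^{-2}$, so \eqref{two} gives
\[
\EE\Big(\int\|a_n-a^*\|\,\dd m_0\Big)^2\le C\kappa^2\big(n^{-1}+h^2\big).
\]
This bounds the first term in (i). The bounds on the second and third terms follow, by Lemma~\ref{basic}(i) and Lemma~\ref{lipE} respectively.

For the last term, we apply Proposition~\ref{growth} to the cost $J^h[\nu^*]$ and the law of $(x,\alpha,a^*(x))$ under $\EE\nu_n$. By \eqref{consist} and \eqref{two},
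\[
\EE\int\|\alpha-a^*(x)\|\,\dd\nu_n\le C\kappa\big(n^{-1/2}+h\big).
\]
Let $\gamma_i=y^0_{X_i,a^*(X_i)}$. By Lemma~\ref{basic}(i) and (iv), the expectation of $|\int\Psi\,\dd\xi_n-\sum_ic_i\Psi(\gamma_i)|$ satisfies the same bound. The trajectories $\gamma_i$ are independent with law $\xi^*$. Thus $\sum_ic_i\Psi(\gamma_i)$ has mean $\int\Psi\,\dd\xi^*$ and variance at most $\sum_ic_i^2\le2/n$. This proves (i).

(ii) The point $X_{i+1}$ is independent of $\nu_i$. Theorem~\ref{oc} therefore applies conditionally on $\nu_i$, with $\eta=n^{-2}$. The same is true for a new agent and $\nu_n$. Each computation of $(J,\nabla_\alpha J)$ takes $O(N_t)$ evaluations, which proves (ii).

Finally, \eqref{total} is obtained by taking $n$ of order $(\kappa/\eps)^2$ and $N_t$ of order $\kappa/\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Let $\sigma\in(0,1]$. Let $X$ have law $m_0$, and let $S$ be independent of $X$ and uniform on the ball of radius $\sigma$, whose volume we denote by $\omega_\sigma$. The law $m_0^\sigma$ of $X+S$ has density $\rho(x)=m_0(\{|\cdot-x|\le\sigma\})/\omega_\sigma$. It satisfies {\bf(H5)} with
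\[
\tau=\sigma/d,\qquad\bar\rho(z)=m_0(\{|\cdot-z|\le\sigma+\tau\})/\omega_\sigma,\qquad\Lambda=3\ge(1+1/d)^d.
\]
We run Algorithm~\ref{alg2} for $m_0^\sigma$ with target error $\sigma$, and we let $\hat\nu$ be the law of $(X,a_n(X+S))$ given the output. If $a^*_\sigma$ is the equilibrium strategy for $m_0^\sigma$, then the law of $(X+S,a^*_\sigma(X+S))$ has zero exploitability. Lemma~\ref{lipE} thus gives $\EE\,\Ex(\hat\nu)\le C\sigma$. Since $\kappa=3d^2/\sigma$, the bound \eqref{total} is at most $(Cd/\sigma)^{qr/2+7}$. We conclude by taking $\sigma=\eps/C$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that a factor like $\tau^{-qr/2}$ in \eqref{total} is unavoidable, even without interaction. In that case, the exploitability of a strategy is its mean regret. We use the classical device of hiding a small well in the cost \cite{NY}.

\begin{theorem}\label{lower}
For every integer $\bar q\ge1$ there exists $L$ with the following property. Let $r\ge1$, $k=\bar qr$, $d\ge k$, $\tau\in(0,1/d]$, and $\eps>0$. There is a finite family of games without interaction, differing only in $g$ and satisfying {\bf(H1)}--{\bf(H5)} with $T=1$ and $\Lambda=8$, for which the following holds. Suppose that a randomized algorithm accesses $g$ only through evaluations and that, in each of these games, it returns a control with expected regret at most $\eps$ for an initial state drawn from $m_0$. Then, in one of the games, its expected number of evaluations, preprocessing included, is at least
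\[
\tfrac18\,(12k\tau+16\eps)^{-k/2}-\tfrac14.
\]
If {\bf(H5)} is dropped, the same holds with $m_0=\delta_0$ and with $\tau$ replaced by $0$.
\end{theorem}

\begin{proof}
Set $\sigma=k\tau$ and $b=3\sigma+4\eps$. We may assume that $b\le1$, since otherwise the bound is negative. Write $x=(x',x'')\in\RR^k\times\RR^{d-k}$, and let $m_0$ be uniform on $\{|x'|\le\sigma,\ |x''|\le1\}$. Increasing both radii by $\tau$ multiplies the volume by $(1+1/k)^k(1+\tau)^{d-k}\le8$, so {\bf(H5)} holds. For the last assertion, we take instead $m_0=\delta_0$ and $\sigma=0$.

Let $\psi_1=1$ and $\psi_j(t)=\sqrt2\cos((j-1)\pi t)$ for $2\le j\le\bar q$. We take
\[
A=0,\qquad B(t)a=(\psi_1(t)a,\dots,\psi_{\bar q}(t)a,0),\qquad\ell_0=|a|^2/2,\qquad f=0.
\]
The final state is $(x'+u,x'')$, where $u\in\RR^k$ collects the first $\bar q$ cosine coefficients of the control. A given $u$ is obtained with least running cost $|u|^2/2$.

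Let $G(s)$ equal $s^2/2$ on $[0,1]$, $1-(2-s)^2/2$ on $[1,2]$, and $1$ on $[2,\infty)$. This function is $C^{1,1}$, $1$-Lipschitz, and at most $s^2/2$. For $z\in\RR^k$ with $|z|\le1$, set
\[
g_z(x)=-G(|x'|)-b\big(1-|x'-z|^2/b\big)_+^2,\qquad D_z=\{x\,|\,|x'-z|<\sqrt b\}.
\]
These data satisfy {\bf(H1)}--{\bf(H3)} with $L$ depending only on $\bar q$.

Let $|x'|\le\sigma$. A control that ends outside $D_z$ costs at least $|u|^2/2-G(|u|)-\sigma\ge-\sigma$. The choice $u=z-x'$ costs $|z-x'|^2/2-|z|^2/2-b\le2\sigma-b$. Thus every control that ends outside $D_z$ has regret at least $4\eps$.

Let $z$ range over a maximal subset of the unit ball whose points are at mutual distances at least $2\sqrt b$. This set has $M\ge(4b)^{-k/2}$ elements, and the sets $D_z$ are disjoint. Suppose that the algorithm makes at most $Q$ evaluations on average in each game. By Markov's inequality, in the game $g_z$, the following event has probability at least $1/2$: the algorithm stops within $4Q$ evaluations, and its control ends in $D_z$.

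Now run the algorithm with the same initial state and the same random choices on the terminal cost $-G(|x'|)$, allowing at most $4Q$ evaluations. This run coincides with the run for $g_z$ until a point of $D_z$ is queried. On the event above, it must therefore either query a point of $D_z$ or return a control that ends in $D_z$. This can happen for at most $4Q+1$ values of $z$. Taking expectations gives $M/2\le4Q+1$, which is the claim.
\end{proof}

\begin{remark}
(i) With $\tau=\eps=1/d$, the lower bound is of order $(d/(28k))^{k/2}$, and with $m_0=\delta_0$ it is of order $(16\eps)^{-k/2}$. Thus the degree of any bound that is polynomial in $d$ and $1/\eps$ must grow linearly with $r$, and must be unbounded in $L$ even for $r=1$. Moreover, the exponent of $1/\eps$ cannot be independent of $r$ and $L$ for general $m_0$.

(ii) The order $\eps^{-2}$ of the number of sampled agents is optimal for approximating $a^*$ when $m_0$ is known only through samples. Take $d=r=T=1$, $A=f=0$, $B=1$, $\ell_0=a^2/2$, and $g(x,\mu)=\varphi(x)\int\varphi\,\dd\mu$. Here $\varphi$ is bounded and $C^{1,1}$, with $0\le\varphi'\le1$ and $\varphi(x)=x$ on $[-2,2]$. For $\eps\le1/48$ and the densities $(1\pm24\eps x)/2$ on $[-1,1]$, the equilibrium control is the constant $\mp4\eps$. A strategy with mean error $\eps$ therefore identifies the sign with probability at least $3/4$. The relative entropy of the two densities is $O(\eps^2)$, so Pinsker's inequality requires a number of samples of order $\eps^{-2}$. The remaining factor $\eps^{-1}$ in \eqref{total} comes from the Euler scheme, and we do not claim that it is optimal.
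\end{remark}

\appendix
\section{Estimates on the state and adjoint equations}

\begin{proof}[Proof of Lemma~\ref{basic}]
Write $m=m^h_\nu$ and $y=y^h_{x,\alpha}$, and set
\[
\mathcal H(t,a,x,p)=\ell_0(t,a,x)+f(t,x,m(t))+\langle p,A(t,x)+B(t,x)a\rangle.
\]
The adjoint state is the solution to
\begin{equation}\label{adjoint}
-\dot p(t)=\nabla_x\mathcal H(\ut,\alpha(t),y(\ut),p(\ot)),\qquad p(T)=\nabla_xg(y(T),m(T)).
\end{equation}
The map $(x,\alpha)\mapsto y$ is of class $C^1$, and $\ell_0$ has a Lipschitz gradient, so $J$ is of class $C^1$. The chain rule gives
\begin{equation}\label{grad}
\nabla_xJ(x,\alpha)=p(0),\qquad\Xi(t):=\nabla_\alpha J(x,\alpha)(t)=\nabla_a\ell_0(\ut,\alpha(t),y(\ut))+b(t)^\top p(\ot),
\end{equation}
where $b(t)=B(\ut,y(\ut))$. Set $\omega=1+|\alpha|+|\alpha'|$, so that $\|\omega\|_{L^2}\le C$. We have $|\dot y|\le C\omega$ and $|\dot p(t)|\le C\omega(t)(1+|p(\ot)|)$. Gr\"onwall's lemma, applied here and below to running suprema, yields $|p|\le C$ and $|\dot p|\le C\omega$.

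We denote by $\Delta$ the difference between the quantities associated with $(x,\alpha)$ and with $(x',\alpha')$. The assumptions give $|\Delta p(T)|\le L|\Delta y(T)|$ and
\begin{align}
|\Delta\dot y(t)|&\le C\omega(t)|\Delta y(\ut)|+C|\Delta\alpha(t)|,\label{dy}\\
|\Delta\dot p(t)|&\le C\omega(t)\big(|\Delta y(\ut)|+|\Delta p(\ot)|\big)+C|\Delta\alpha(t)|.\label{dp}
\end{align}
Moreover,
\begin{equation}\label{dxi}
\Delta\Xi(t)=\big[\nabla_a\ell_0(\ut,\alpha(t),y(\ut))-\nabla_a\ell_0(\ut,\alpha'(t),y(\ut))\big]+b(t)^\top\Delta p(\ot)+\zeta(t),
\end{equation}
where $|\zeta(t)|\le C|\Delta y(\ut)|$.

(i) We apply Gr\"onwall's lemma forward in time to \eqref{dy}, and then backward in time to \eqref{dp}. This gives
\begin{equation}\label{stab}
\|\Delta y\|_\infty+\|\Delta p\|_\infty+\|\Delta\dot p\|_{L^2}\le C\big(|x-x'|+\|\Delta\alpha\|\big).
\end{equation}
Assertion (i) follows from \eqref{grad} and \eqref{dxi}.

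(ii) By \eqref{dxi} and the strong convexity in {\bf(H1)},
\[
|\Delta\alpha(t)|\le C\big(|\Delta\Xi(t)|+|\Delta y(\ut)|+|\Delta p(\ot)|\big).
\]
We insert this in \eqref{dy} and \eqref{dp}, and we now integrate both inequalities forward in time. The function $S(t)=\sup_{s\le t}(|\Delta y(s)|+|\Delta p(s)|)$ satisfies
\[
S(t)\le S(0)+C\|\Delta\Xi\|+C\int_0^t\omega(s)S(\overline s)\,\dd s.
\]
When $h>0$, the integral of $C\omega$ over one time step is at most $C\sqrt h\le C\sqrt{T/q}$. This is at most $1/2$ if $q$ is large enough. At each grid point, the contribution of the last step can then be absorbed in the left-hand side. For both $h>0$ and $h=0$, Gr\"onwall's lemma gives $S(T)\le C(S(0)+\|\Delta\Xi\|)$. Since $S(0)=|x-x'|+|\Delta p(0)|$, assertion (ii) follows.

(iii) Let $x=x'$ and $\Delta\alpha\in U^\perp$. Then $\Delta\alpha$ has zero mean on each of the $q$ intervals that define $U$. These intervals are unions of time steps when $h>0$. Since $\|\dot y\|_{L^2}\le C$, the oscillation of $b$ on each of them is at most $Cq^{-1/2}$. We use this on the intervals contained in $[0,t]$, and the Cauchy-Schwarz inequality on the remaining piece, to obtain
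\[
\Big|\int_0^tb(s)\Delta\alpha(s)\,\dd s\Big|\le Cq^{-1/2}\|\Delta\alpha\|\quad\text{for all }t.
\]
Since $|\Delta\dot y(t)-b(t)\Delta\alpha(t)|\le C\omega(t)|\Delta y(\ut)|$, we deduce that $\|\Delta y\|_\infty\le Cq^{-1/2}\|\Delta\alpha\|$.

By \eqref{stab}, the oscillation of $b(t)^\top\Delta p(\ot)$ on each of the $q$ intervals is at most $Cq^{-1/2}\|\Delta\alpha\|$. Its scalar product with $\Delta\alpha$ in $\A$ is therefore at most $Cq^{-1/2}\|\Delta\alpha\|^2$ in absolute value. Thus \eqref{dxi} and {\bf(H1)} give
\[
\langle\Delta\Xi,\Delta\alpha\rangle\ge\big(L^{-1}-Cq^{-1/2}\big)\|\Delta\alpha\|^2.
\]
None of the constants above depends on $q$. We can therefore fix $q=q(L,T)$ so that both (ii) and (iii) hold.

(iv) For $\varphi\in W^{1,2}$, the functions $\varphi(\ut)-\varphi(t)$ and $\varphi(\ot)-\varphi(t)$ have $L^2$ norm at most $h\|\dot\varphi\|_{L^2}$. The curve $y$ solves \eqref{dyn} up to a remainder bounded by $C\omega(t)(h+|y(\ut)-y(t)|)$, whose $L^1$ norm is at most $Ch$. Hence $\|y^h_{x,\alpha}-y^0_{x,\alpha}\|_\infty\le Ch$.

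We integrate these estimates with respect to $\nu$ and use Minkowski's inequality. We find that $t\mapsto\dist(m^h_\nu(\ut),m^0_\nu(t))$ has $L^2$ norm at most $Ch$, and that $\dist(m^h_\nu(T),m^0_\nu(T))\le Ch$. By {\bf(H1)}, {\bf(H2)}, and {\bf(H3)}, the function $p$ then solves the adjoint equation for $h=0$ up to a remainder of $L^1$ norm at most $Ch$ and a terminal error at most $Ch$. The two adjoint states thus differ by at most $Ch$ uniformly, and \eqref{grad} gives the first estimate.

Finally, replacing $\nu$ by $\nu'$ does not affect $y$. By {\bf(H3)}(i), it changes $J$, the right-hand side of \eqref{adjoint}, and $p(T)$ by at most $C\sup_t\dist(m^h_\nu(t),m^h_{\nu'}(t))$. Gr\"onwall's lemma and \eqref{grad} give the second estimate.
\end{proof}

\end{document}
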